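# The Bandit Error of Minimum-Norm Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Value-based learning has an action-stable objective, which suggests that it inherits benign overfitting from supervised learning. We ask whether it does. If minimum-norm interpolation is consistent under full feedback, must its greedy policy be consistent on data logged by a strictly positive behavior? The answer is no. We construct a fixed, bounded, realizable problem whose full-feedback risk vanishes polynomially, but where every behavior that varies with one reward-independent covariate reduces value-based learning to random guessing. The obstruction is the tail of a leave-one-out quantity that we call precision. Bounded $p$-th moments of the precision force the bandit error to vanish for every $p>1$, and do not for any $p<1$. The upper bound is finite-sample and assumes nothing about the spectrum or the independence of the features. For kernels with a transitive symmetry, the moment condition follows from full-feedback consistency itself.

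## 1 Introduction

Offline contextual bandit algorithms learn to make decisions from logs that record one reward per context. Brandfonbrener et al. (2021) studied this problem for models that interpolate their training data. They defined the *bandit error* as the value lost by seeing only the logged reward. They showed that policy-based objectives can have large bandit error because they are not *action-stable*. Value-based objectives are action-stable, and their regret is bounded by the error of a regression on the logged data.

That regression is not the one we would solve with full feedback. The behavior decides which contexts are used to fit each action, so it changes the training distribution. For a small, well-specified model class, strict positivity makes this change harmless. For an interpolating model the situation is less clear, because benign overfitting is a joint property of the model and the training distribution (Bartlett et al., 2020).

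In this paper we ask whether benign overfitting survives the behavior policy. We assume that minimum-norm interpolation succeeds under full feedback and study what follows for the same method under bandit feedback. The closest prior work is Kato and Imaizumi (2022), discussed in Section 7.

Our contributions are:

- We show that an action-stable objective, a realizable model and benign overfitting together do not control the bandit error, even for behaviors arbitrarily close to uniform.
- We bound the regret in terms of full-feedback quantities and the $p$-th moment of the precision, and show that $p=1$ is the threshold.
- We verify the moment condition for all benign kernels with a transitive symmetry, and apply the bound to Gaussian features and well-conditioned Gram matrices.

## 2 Setup

### 2.1 Offline contextual bandit problem

There are $K\ge2$ actions. A context $x\sim P$ comes with a reward vector $r\in[-1,1]^K$, and $Q(x,a)=\mathbb E[r(a)\mid x]$. The behavior draws $a\sim\beta(\cdot|x)$, independently of $r$ given $x$. The data are $N$ independent rounds. Full feedback reveals $(x_i,r_i)$, and bandit feedback reveals $(x_i,a_i,r_i(a_i))$. We write $V(\pi)$ for the expected reward of a policy and $\pi^*$ for an optimal policy.

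**Assumption 1 (Strict positivity).** $\beta(a|x)\ge\tau>0$ for all $x$ and $a$.

We call the rewards *noisy* if $\operatorname{Var}(r(a)\mid x)\ge\sigma^2>0$ for all $x$ and $a$.

### 2.2 Model classes

A model is a feature map $\phi$ into a Hilbert space, with a jointly measurable kernel $k(x,x')=\langle\phi(x),\phi(x')\rangle$ and $\mathbb E\,k(x,x)<\infty$. We call $Q$ *realizable* if $Q(x,a)=\langle\theta_a,\phi(x)\rangle$ for some vectors $\theta_a$.

**Assumption 2 (Interpolation).** The Gram matrix of $N+1$ independent contexts is almost surely invertible.

In finite-sample statements the problem and the model may depend on $N$. In limits they are fixed unless we say otherwise.

### 2.3 Algorithms

For each action we fit the vector of least norm that interpolates the available rewards of that action. This is also the kernel limit of a wide network with $K$ outputs (Jacot et al., 2018).

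**Full feedback.** Each action is fit on all $N$ contexts, which gives $\hat Q_F$ and a greedy policy $\pi_F$. The predictions are linear in the labels: $\hat Q_F(x,a)=\sum_i\alpha_i(x)r_i(a)$. For a fresh context $x\sim P$, define the *risk* and the *noise gain* by
$$R_N=\max_a\mathbb E\big(\hat Q_F(x,a)-Q(x,a)\big)^2,\qquad \nu_N=\mathbb E\sum_{i=1}^N\alpha_i(x)^2 .$$
The problem is *benign* if $R_N\to0$. For noisy rewards, the bias-variance decomposition gives $\nu_N\le R_N/\sigma^2$.

**Value-based learning.** Action $a$ is fit on the contexts with $a_i=a$, which gives $\hat Q_B$ and a greedy policy $\pi_B$. Its *clipped error* is
$$\mathcal E_N=\max_a\mathbb E\min\{1,|\hat Q_B(x,a)-Q(x,a)|\}.$$
At each context, a greedy policy loses at most $2$. It also loses at most the sum of its absolute errors at the chosen and optimal actions. Hence
$$\mathbb E[V(\pi^*)-V(\pi_B)]\le2K\mathcal E_N,\qquad \mathbb E[V(\pi^*)-V(\pi_F)]\le 2K\sqrt{R_N}.\tag{1}$$

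## 3 Behavior-stability

The bandit error is $\mathbb E[V(\pi_F)-V(\pi_B)]$. By (1), in a benign problem it differs from the regret of $\pi_B$ by $o(1)$.

**Definition 1 (Behavior-stable problem).** A benign problem is behavior-stable if its bandit error tends to zero under every strictly positive behavior.

Bandit feedback shrinks the training set of each action and also changes its distribution. Only the second effect can obstruct consistency.

**Lemma 1 (Constant behaviors).** In a benign problem, the bandit error tends to zero if $\beta(a|x)$ does not depend on $x$. It also tends to zero for any strictly positive $\beta$ if we first keep each record independently with probability $\tau/\beta(a_i|x_i)$.

The second statement is the rejection sampling correction of Zadrozny et al. (2003), and it requires the propensities. Importance weighting cannot replace it, because positive weights on the squared loss leave the set of interpolants unchanged (compare Byrd and Lipton, 2019).

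## 4 The precision of a context

Suppose that one training context lies very close to the span of the others. To fit the noise in its label, the interpolant must move a long way. Under full feedback this movement may be invisible at typical test contexts, because its effects on them cancel. A behavior can spoil the cancellation. The next definition measures how common such contexts are.

**Definition 2 (Precision).** Let $s_N$ be the squared distance from $\phi(x)$ to the span of $\phi(x_1),\dots,\phi(x_N)$, for independent contexts drawn from $P$. The precision and its moments are
$$D_N=\frac{\mathbb E s_N}{s_N},\qquad \kappa_p(N)=(\mathbb E D_N^p)^{1/p}.$$

Here $s_N$ is the posterior variance of a noiseless Gaussian process with kernel $k$. The precision does not involve the rewards or the behavior, and rescaling $k$ does not change it.

We control the effect of deleting data with two lemmas. Let $G$ be an invertible Gram matrix of $n$ contexts, and let $S$ be diagonal with entries $1/(G^{-1})_{ii}$. For a set $T$ of retained indices, put
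$$M=S^{1/2}G^{-1}S^{1/2},\qquad \widetilde M=S_{TT}^{1/2}\,(G_{TT})^{-1}S_{TT}^{1/2}.$$

**Lemma 2 (Arbitrary deletion).** For every $T$, we have $\|\widetilde M-I\|_F\le\|M-I\|_F$. For $n=N+1$ independent contexts, $\mathbb E\|M-I\|_F^2\le n\nu_N$.

**Lemma 3 (Random deletion).** Fix vectors $z_1,\dots,z_n$. Let $T$ omit each index independently, with probability at least $\tau$. Define
$$Z=\sup\Big\{\sum_i|\langle z_i,g\rangle|:\ \|g\|\le1,\ \langle z_j,g\rangle=0\text{ for all }j\notin T\Big\}.$$
Then $\mathbb EZ^2\le(8/\tau)\sum_i\|z_i\|^2$.

Lemmas 1–3 are proved in Appendix A. Lemma 2 says that no deletion can increase a symmetrized version of the noise gain. The actual weights on the labels differ from the symmetrized ones by square roots of ratios of precisions. Lemma 3 handles the few labels for which these ratios are large.

## 5 Regret bounds

### 5.1 Light-tailed precision

Let $g_a$ be the minimum-norm interpolant of the noiseless values $Q(\cdot,a)$ on $N+1$ independent contexts. Define the *signal cost*
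$$\Gamma_N=\frac{\mathbb Es_N}{N+1}\max_a\mathbb E\|g_a\|^2 .$$

**Theorem 1 (Reduction to full feedback).** Under Assumptions 1 and 2, for every $L\ge1$,
$$\mathcal E_N\le 12\,\tau^{-3/2}\sqrt{L\nu_N+\mathbb E\big[D_N\mathbf 1\{D_N>L\}\big]+\Gamma_N}.\tag{2}$$
In particular, for every $p>1$,
$$\mathbb E[V(\pi^*)-V(\pi_B)]\le24K\tau^{-3/2}\sqrt{2\kappa_p(N)\,\nu_N^{1-1/p}+\Gamma_N}.\tag{3}$$
The signal cost satisfies $\Gamma_N\le\kappa_2(N)\sqrt{R_N}$. If $Q$ is realizable, it also satisfies $\Gamma_N\le\mathbb E[k(x,x)]\max_a\|\theta_a\|^2/(N+1)$.

The proof is in Appendix B. The behavior enters the bound only through $\tau$. Inequality (2) also holds for unbounded rewards with conditional variance at most one.

Letting $N\to\infty$ and then $L\to\infty$ in (2) gives the following.

**Corollary 1 (Behavior-stability).** A benign, realizable problem with noisy rewards is behavior-stable if the variables $D_N$, for large $N$, are uniformly integrable. This holds if $\limsup_N\kappa_p(N)<\infty$ for some $p>1$.

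### 5.2 Heavy-tailed precision

We now show that a condition on the precision is needed, and that no moment below the first is enough.

**Theorem 2 (Benign overfitting need not survive logging).** For every $p\in(0,1)$ there are a two-action problem and a model, both independent of $N$, with the following properties.

1. $k(x,x)\le3$, $Q$ is realizable, and the reward noise is uniform on $\{\pm\frac12\}$.
2. $R_N=O(N^{-c})$ for some $c>0$, and $\sup_N\kappa_p(N)<\infty$.
3. The context has a coordinate $t\sim U[0,1]$ that is independent of the rewards. For every strictly positive behavior of the form $\beta(1|x)=b(t)$,
$$\lim_{N\to\infty}\mathbb E[V(\pi_F)-V(\pi_B)]=\begin{cases}0&\text{if $b$ is almost everywhere constant,}\\[2pt] 3/8&\text{otherwise.}\end{cases}$$

In this problem, $3/8$ is the regret of the uniformly random policy.

The behavior in Theorem 2 is not chosen adversarially. For example, $b(t)=\frac12+10^{-9}t$ fails. By Lemma 1, discarding a correspondingly tiny fraction of the records restores consistency.

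The proof is in Appendix C. The construction has three kinds of contexts.

- Common contexts use only a coordinate $e_0$, which determines the best action.
- Very rare contexts of type $A_j$ have high precision. Fitting their noise creates a large error in another coordinate $e_j$.
- Rare contexts of type $B_j$ have features $e_0\pm e_j$, where the sign is a Walsh function of $t$.

Under full feedback the signs are nearly balanced, so the error in $e_j$ cancels out of the estimate of $e_0$. Every nonconstant behavior correlates with some Walsh function. It therefore unbalances the signs at infinitely many scales $j$, and the error leaks into $e_0$.

Infinite dimension is needed only to use one model for all $N$. Appendix C.4 gives the same limits along a sequence of finite-dimensional linear models.

## 6 Behavior-stable model classes

We apply Theorem 1 to three families of models. The proofs are in Appendix D.

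### 6.1 Homogeneous kernels

Call $(k,P)$ *homogeneous* if a group of measurable maps acts transitively on the contexts and preserves both $k$ and $P$. Examples are dot-product kernels on a sphere and translation-invariant kernels on a torus, with uniform contexts. Neither $Q$ nor $\beta$ has to respect the symmetry.

**Theorem 3 (Homogeneous models are behavior-stable).** Let $(k,P)$ be homogeneous, and let the problem be benign with noisy rewards. Then $\limsup_N\kappa_p(N)<\infty$ for every finite $p$. Under every strictly positive behavior, the regret of $\pi_B$ is $O(R_N^{1/4})$. If $Q$ is realizable, the regret is $O(R_N^{1/2-\eta}+N^{-1/2})$ for every $\eta>0$.

The idea is that a vanishing noise gain forces $s_N$ to change slowly with $N$. An unusually small value of $s_N$ must then be very unlikely, since otherwise it would become typical in a moderately larger sample.

### 6.2 Well-conditioned Gram matrices

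Many analyses of high-dimensional kernels bound the smallest eigenvalue of the Gram matrix (see Barzilai and Shamir, 2024). Such a bound is enough for our purposes.

**Proposition 1 (Well-conditioned models).** Let $\kappa\ge1$. Suppose that with probability at least $1-\delta$, the Gram matrix of $N+1$ contexts has smallest eigenvalue at least $\mathbb E[s_N]/\kappa$. Then
$$\mathcal E_N\le\delta+12\tau^{-3/2}\sqrt{\kappa\big(\nu_N+\sqrt{R_N}\big)}.$$

### 6.3 Gaussian features

**Proposition 2 (Gaussian precision).** Let $\phi(x)\sim\mathcal N(0,\Sigma)$, where $\Sigma$ has eigenvalues $\mu_1\ge\mu_2\ge\cdots$. Suppose that for some $m\le(N-1)/2$,
$$\Big(\sum_{i>m}\mu_i\Big)^2\ge4N\sum_{i>m}\mu_i^2>0 .$$
Then $\kappa_p(N)\le8$ for every integer $1\le p\le\sqrt N/4$.

The effective rank conditions of Bartlett et al. (2020) imply this hypothesis for large $N$. Consider a sequence of such models with linear $Q$ and noise variance at most one. If $\nu_N\to0$ and $\operatorname{tr}(\Sigma)\max_a\|\theta_a\|^2=o(N)$, then (2) gives $\mathcal E_N\to0$, uniformly over behaviors with a given $\tau$. The test error is centered Gaussian given the training data, so the excess squared risk also tends to zero in probability.

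## 7 Related work

### 7.1 Relation to action-stability

Theorem 1 of Brandfonbrener et al. (2021) bounds the regret by the error of a regression trained on the logged distribution. That inequality remains true in our counterexample, where its right side diverges. Our Theorem 1 takes the further step from the logged regression to the full-feedback regression, and Theorem 2 shows that this step can fail. Action-stability guarantees that some prediction fits every possible draw of the actions. It does not guarantee that the minimum-norm fit to one draw is close to that prediction.

### 7.2 Relation to Kato and Imaizumi (2022)

Kato and Imaizumi analyze the same estimator, known as the T-learner, for sub-Gaussian linear models. Their upper bound contains a bias term proportional to $\min_\zeta\|\Sigma-\zeta\Sigma_a\|$, where $\Sigma_a$ is the covariance of the contexts assigned to action $a$. They prove consistency when this term is zero, and interpret its presence as a failure under selection bias. They also give a consistent alternative that uses known propensities.

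Section 6.3 shows that this term is not an obstruction for benign Gaussian models. Theorem 2 proves an actual inconsistency, and it comes from the variance.

### 7.3 Benign overfitting and distribution shift

Bartlett et al. (2020), Tsigler and Bartlett (2023), and Barzilai and Shamir (2024) give sufficient conditions for benign overfitting in terms of the spectrum and the concentration of the features. One can try to check those conditions again on a logged distribution. Theorems 1 and 3 instead start from success under full feedback, whatever its cause.

Mallinar et al. (2024) study interpolators whose test distribution is shifted. A test shift with bounded density ratio changes the risk by at most a constant factor. Theorem 2 shows that a training shift with density ratio arbitrarily close to one can change the limiting risk from zero to infinity.

Our construction uses the known equivalence between many small independent features and a ridge penalty (Kobak et al., 2020), which also underlies the spiky-smooth kernels of Haas et al. (2023). We let the size of the spike depend on the context.

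## 8 Discussion

Value-based learning does not inherit benign overfitting automatically. For noisy, realizable problems it does so when the precision has a bounded moment above the first. With only a bounded moment below the first, it can be no better than guessing.

Several questions remain. At $p=1$ we need uniform integrability, and we do not know whether a bounded mean suffices for a fixed model. We do not claim that the exponents in (3) are optimal. Our counterexample is designed for the purpose, and we have not measured whether learned representations have heavy-tailed precision. The sample values $1/(G^{-1})_{ii}$ depend only on the contexts, so this can be examined before any rewards are collected.

# Appendix

## A Deleting data

**Proof of Lemma 1.** In both cases, a record is used for action $a$ with a probability that is at least $\tau$ and does not depend on $(x,r)$. Given their number $N_a$, these records are an independent sample from the full-feedback distribution. Thus $\mathcal E_N\le\max_a\mathbb E\min\{1,\sqrt{R_{N_a}}\}$, which tends to zero because $N_a\to\infty$ in probability. Now apply (1). ∎

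**Dual bases.** Let $\phi_1,\dots,\phi_n$ be linearly independent, and let $v_1,\dots,v_n$ be the dual basis of their span. Then $\langle v_i,v_j\rangle=(G^{-1})_{ij}$. The number $s^{(i)}=\|v_i\|^{-2}$ is the squared distance from $\phi_i$ to the span of the others.

The minimum-norm interpolant of labels $y$ is $\sum_jy_jv_j$. Leaving out point $i$ amounts to minimizing the norm of this vector over $y_i$. So the leave-one-out prediction at $x_i$ is
$$-\sum_{j\ne i}\frac{\langle v_i,v_j\rangle}{\|v_i\|^2}\,y_j,\tag{4}$$
which is the standard formula (Rippa, 1999).

Let $\Pi$ be the projection onto the orthogonal complement of $\{v_j:j\notin T\}$. For $i\in T$, the vector $\Pi v_i$ lies in the span of $\{\phi_l:l\in T\}$, and $\Pi\phi_i=\phi_i$. So $(\Pi v_i)_{i\in T}$ is the dual basis for the retained points. In terms of the unit vectors $u_i=v_i/\|v_i\|$,
$$M_{ij}=\langle u_i,u_j\rangle,\qquad\widetilde M_{ij}=\langle\Pi u_i,\Pi u_j\rangle.\tag{5}$$

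**Proof of Lemma 2.** The matrix $\widetilde M^{-1}$ is a principal submatrix of $M^{-1}=S^{-1/2}GS^{-1/2}$. Write their eigenvalues in decreasing order as $\tilde\lambda_i$ and $\lambda_i$. Cauchy interlacing gives $\lambda_i\ge\tilde\lambda_i\ge\lambda_{i+n-|T|}$.

Match $\tilde\lambda_i$ with $\lambda_i$ if $\tilde\lambda_i\ge1$, and with $\lambda_{i+n-|T|}$ otherwise. No index is used twice. The function $(1/\lambda-1)^2$ increases as $\lambda$ moves away from $1$ in either direction. Summing it over the eigenvalues proves the first claim.

For the second claim, $M$ has unit diagonal. Let $W_{ij}$ be the coefficient of $y_j$ in (4). For $i\ne j$,
$$M_{ij}^2=W_{ij}W_{ji}\le\tfrac12(W_{ij}^2+W_{ji}^2).$$
Finally, $\mathbb E\sum_{j\ne i}W_{ij}^2=\nu_N$ for each $i$. ∎

**Proof of Lemma 3.** We use symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12). In the form we need, the latter says that for a bounded set $Y\subset\mathbb R^n$ and independent uniform signs $\sigma_i$,
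$$\mathbb E\sup_{y\in Y}\Big|\sum_i\sigma_i|y_i|\Big|^2\le4\,\mathbb E\sup_{y\in Y}\Big|\sum_i\sigma_iy_i\Big|^2 .$$

Let $\delta_i=\mathbf 1\{i\notin T\}$ and $\eta_i=\mathbb E\delta_i\ge\tau$. Every $g$ in the definition of $Z$ has $\delta_i\langle z_i,g\rangle=0$ for all $i$. Hence
$$Z\le\sup_{\|g\|\le1}\Big|\sum_i(1-\delta_i/\eta_i)\,|\langle z_i,g\rangle|\Big|.$$
Let $\delta'$ be an independent copy of $\delta$, and put $\zeta_i=(\delta_i'-\delta_i)/\eta_i$. These variables are independent and symmetric, with $\mathbb E\zeta_i^2\le2/\tau$. Jensen's inequality, followed by contraction conditional on $(|\zeta_i|)_i$, gives
$$\mathbb EZ^2\le\mathbb E\sup_{\|g\|\le1}\Big|\sum_i\zeta_i|\langle z_i,g\rangle|\Big|^2\le4\,\mathbb E\Big\|\sum_i\zeta_iz_i\Big\|^2\le\frac8\tau\sum_i\|z_i\|^2.\qquad∎$$

## B Proof of Theorem 1

Rescale the kernel so that $\mathbb Es_N=1$. This changes neither the predictions nor $\Gamma_N$. Fix an action $a$, draw $n=N+1$ records, and set
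$$T=\{i:a_i=a\},\qquad D^{(i)}=1/s^{(i)}=\|v_i\|^2,\qquad\epsilon_i=r_i(a)-Q(x_i,a).$$
Each $D^{(i)}$ has the law of $D_N$. Given all contexts and actions, the $\epsilon_i$ are independent and centered, with variance at most one. Write $\ell=\mathbb E[D_N\mathbf 1\{D_N>L\}]$.

**Step 1: leave one out.** Let $\mathrm{err}_i$ be the error at $x_i$ of the interpolant trained on $T\setminus\{i\}$. It has the law of $\hat Q_B(x,a)-Q(x,a)$, and it is a function of $x_i$ and the other records. Given these, $i\in T$ with probability at least $\tau$. Therefore
$$\mathbb E\min\{1,|\mathrm{err}_1|\}\le\frac1{\tau n}\,\mathbb E\sum_{i\in T}\min\{1,|\mathrm{err}_i|\}.\tag{6}$$

**Step 2: split the error.** Collect the signal and the noise of high precision in the vector
$$g=\sum_{j\in T}Q(x_j,a)\,\Pi v_j+\sum_{j\in T,\ D^{(j)}>L}\epsilon_j\,\Pi v_j .$$
The first sum is $\Pi g_a$, and the second is conditionally centered. Thus $\mathbb E\|g\|^2\le n(\Gamma_N+\ell)$.

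Call $i\in T$ *good* if $D^{(i)}\le L$ and $\widetilde M_{ii}\ge1/2$. By Lemma 2 and $L\ge1$, the expected number of indices in $T$ that are not good is at most $n(\ell+4\nu_N)$.

For good $i$, apply (4) to the retained points. Using (5) and $\Pi g=g$, we get
$$\mathrm{err}_i=-\frac{\sqrt{s^{(i)}}}{\widetilde M_{ii}}\big(\langle u_i,g\rangle+X_i\big),\qquad X_i=\sum_{j\in T\setminus\{i\},\ D^{(j)}\le L}\widetilde M_{ij}\sqrt{D^{(j)}}\,\epsilon_j .$$

**Step 3: bound the two parts.** Lemma 2 gives $\mathbb E\sum_{i\in T}X_i^2\le L\,\mathbb E\|\widetilde M-I\|_F^2\le Ln\nu_N$. Since $\mathbb E\sum_is^{(i)}=n$, the Cauchy–Schwarz inequality gives
$$\mathbb E\sum_{i\in T}\sqrt{s^{(i)}}\,|X_i|\le n\sqrt{L\nu_N}.$$

Next, apply Lemma 3 conditionally on the contexts, with $z_i=\sqrt{s^{(i)}}u_i$. Each index is omitted with probability at least $\tau$ because $K\ge2$. So $\mathbb EZ^2\le8n/\tau$. The vector $g$ is orthogonal to $z_j$ for every $j\notin T$, and hence
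$$\mathbb E\sum_{i\in T}\sqrt{s^{(i)}}\,|\langle u_i,g\rangle|\le\mathbb E\big[Z\|g\|\big]\le n\sqrt{8(\Gamma_N+\ell)/\tau}.$$

Substituting into (6),
$$\mathcal E_N\le\frac1\tau\Big(\ell+4\nu_N+2\sqrt{L\nu_N}+2\sqrt{8(\Gamma_N+\ell)/\tau}\Big).$$
Put $E=L\nu_N+\ell+\Gamma_N$. If $E\le1$, the right side is at most $(4+2+2\sqrt8)\tau^{-3/2}\sqrt E\le12\tau^{-3/2}\sqrt E$. If $E>1$, then (2) is trivial.

**Step 4: moments.** We have $\ell\le\kappa_p^pL^{1-p}$, and $\kappa_p\ge1$ by Jensen's inequality. For $0<\nu_N\le1$, take $L=\kappa_p\nu_N^{-1/p}$ and use (1) to obtain (3). For $\nu_N>1$ the bound is trivial. For $\nu_N=0$, let $L\to\infty$.

**Step 5: signal cost.** If $Q$ is realizable, then $\|g_a\|\le\|\theta_a\|$. Together with $\mathbb Es_N\le\mathbb Ek(x,x)$, this gives the realizable bound.

In general, let $\Delta_i$ be $Q(x_i,a)$ minus its leave-one-out prediction from the other $N$ noiseless values. Up to sign, this is the conditional bias of the full-feedback estimator, so $\mathbb E\Delta_i^2\le R_N$. By (4), $\langle v_i,g_a\rangle=D^{(i)}\Delta_i$. Hence
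$$\|g_a\|^2=\sum_iQ(x_i,a)D^{(i)}\Delta_i\le\sum_iD^{(i)}|\Delta_i|.\tag{7}$$
Cauchy–Schwarz now gives $\Gamma_N\le\kappa_2\sqrt{R_N}$. ∎

## C Proof of Theorem 2

### C.1 Construction

Choose $\delta\in(0,1/10]$ with $p(2+3\delta)<2$, and set $\gamma=2^\delta$.

Enumerate the nonconstant Walsh functions on $[0,1]$ as $\mathrm{wal}_1,\mathrm{wal}_2,\dots$. They take values $\pm1$, and together with the constant function they form an orthonormal basis of $L^2[0,1]$. For $j\ge1$, put $\chi_j=\mathrm{wal}_l$, where $l$ is the unique integer with $j\equiv2^{l-1}\pmod{2^l}$. Each Walsh function therefore recurs along an arithmetic progression.

A context consists of a type and an independent coordinate $t\sim U[0,1]$. Take orthonormal vectors $e_0,e_1,\dots$ and $(\xi_x)_x$, with one $\xi_x$ for each context. Define
$$\phi(x)=\psi(x)+w(x)^{-1/2}\xi_x$$
by the following table, in which $j\ge1$.

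| Type | Probability | $\psi(x)$ | $w(x)$ |
|---|---|---|---|
| $C$ | $1/2$ | $e_0$ | $1$ |
| $B_j$ | $\frac14 2^{-j}$ | $e_0+\chi_j(t)e_j$ | $\omega_j:=2^j\gamma^{-j}$ |
| $A_j$ | $\frac34 4^{-j}$ | $\gamma^{-2j}e_j$ | $4^j\gamma^{3j}$ |

Let $\theta_1=e_0/2$ and $\theta_2=-e_0/2$. Each reward is $\langle\theta_a,\phi(x)\rangle$ plus independent noise that is uniform on $\{\pm\frac12\}$. Action 1 is better by $1$ on types $C$ and $B_j$, which have total mass $3/4$. The actions tie elsewhere. So the uniformly random policy has regret $3/8$.

Since $w\ge1$, we have $k(x,x)\le3$. Sampled contexts are almost surely distinct, so Assumption 2 holds and $s_N\ge1/w(x)$. Hence $\kappa_p(N)^p\le3^p\,\mathbb Ew^p$. This is finite because $\sum_j2^{-j}\omega_j<\infty$ and $(4\gamma^3)^p<4$.

**The interpolant.** Consider distinct training contexts with labels $y_i$. If $\theta$ is the component of the interpolant in the span of the $e_j$, its coefficient on $\xi_{x_i}$ must be $\sqrt{w_i}\,(y_i-\langle\theta,\psi_i\rangle)$. So $\theta$ minimizes
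$$\|\theta\|^2+\sum_iw_i(y_i-\langle\theta,\psi_i\rangle)^2 .$$
At a fresh context, label $i$ therefore has weight
$$\alpha_i(x)=w_i\,\psi(x)^\top F^{-1}\psi_i,\qquad F=I+\sum_iw_i\psi_i\psi_i^\top .$$

Let $n_C$, $n_j$ and $m_j$ count the training contexts of types $C$, $B_j$ and $A_j$. Up to symmetry, the only nonzero entries of $F$ are
$$F_{00}=1+n_C+\sum_j\omega_jn_j,\qquad F_{0j}=d_j:=\omega_j\sum_{i\text{ of type }B_j}\chi_j(t_i),\qquad F_{jj}=1+\omega_jn_j+4^j\gamma^{-j}m_j .$$
Put $z=e_0-\sum_j(d_j/F_{jj})e_j$ and $H=F_{00}-\sum_jd_j^2/F_{jj}$. Since $|d_j|\le\omega_jn_j\le F_{jj}$, we have
$$1+n_C\le H\le F_{00},\qquad|\langle z,\psi(x)\rangle|\le2 .$$
Block inversion gives $F^{-1}=zz^\top/H+\sum_{j\ge1}e_je_j^\top/F_{jj}$. So every label of type $A_j$ has weight
$$\rho_j\Big(\langle e_j,\psi(x)\rangle-\frac{d_j}H\langle z,\psi(x)\rangle\Big),\qquad\rho_j=\frac{4^j\gamma^j}{F_{jj}}\le\frac{\gamma^{2j}}{m_j}.\tag{8}$$

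### C.2 Full feedback

In this subsection $N\ge3$, and implicit constants depend only on $\delta$. Define
$$q_N(x)=\psi(x)^\top\Big(I+\sum_{i\le N}\psi_i\psi_i^\top\Big)^{-1}\psi(x).$$
Then $\psi(x)^\top F^{-1}\psi(x)\le q_N(x)\le2$.

Let $\Psi$ be the sum of $\psi\psi^\top$ over the training contexts and the test context. The Sherman–Morrison formula and exchangeability give
$$\mathbb Eq_N\le3\,\mathbb E\frac{q_N}{1+q_N}=\frac{3\,\mathbb E\operatorname{tr}[(I+\Psi)^{-1}\Psi]}{N+1}\le\frac{3\,\mathbb E\operatorname{rank}\Psi}{N+1}\lesssim\frac{\log N}N .$$
The last step holds because the rank is at most one plus the largest sampled index $j$, and the indices have geometric tails.

**Bias.** The conditional bias is $-\psi(x)^\top F^{-1}\theta_a$. By Cauchy–Schwarz and $F\succeq I$, its square is at most $q_N(x)$.

**Labels of types $C$ and $B_j$.** We have
$$\sum_i\alpha_i(x)^2/w_i=\psi(x)^\top F^{-1}(F-I)F^{-1}\psi(x)\le q_N(x).$$
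Let $j_0=\lceil\log_2N\rceil$. Labels of type $C$, or of type $B_j$ with $j\le j_0$, have $w_i\le\omega_{j_0}\lesssim N^{1-\delta}$. Together they contribute $O(N^{-\delta}\log N)$ to $\nu_N$.

For a label of type $B_j$ with $j>j_0$, use $\alpha_i^2\le w_iq_N$. Removing context $i$ from $q_N$ can only increase it, and makes it independent of $x_i$. These labels therefore contribute at most
$$N\,\mathbb E[q_{N-1}]\sum_{j>j_0}2^{-j}\omega_j\lesssim N^{-\delta}\log N .$$

**Labels of type $A_j$.** By (8), their contribution to $\nu_N$ is at most a constant times
$$\sum_j\gamma^{4j}\left(\mathbb E\langle e_j,\psi(x)\rangle^2\cdot\mathbb E\frac{\mathbf 1\{m_j\ge1\}}{m_j}+\mathbb E\frac{\mathbf 1\{m_j\ge1\}\,d_j^2}{(1+n_C)^2}\right).\tag{9}$$
We use two elementary bounds for $Y\sim\mathrm{Bin}(n,q)$:
$$\mathbb E(1+Y)^{-1}\le\frac1{(n+1)q},\qquad\mathbb E(1+Y)^{-2}\le\frac2{(n+1)^2q^2}.$$
Since $\mathbb E\langle e_j,\psi(x)\rangle^2\le2^{-j}$, the first term in the parentheses of (9) is $O(2^{-j}\min\{1,4^j/N\})$.

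For the second term, note that the signs $\chi_j(t_i)$ are independent and uniform given the types. So $\mathbb E[d_j^2\mid\text{types}]=\omega_j^2n_j$. Expanding the counts as sums of indicators gives
$$\mathbb E\frac{n_j}{(1+n_C)^2}\lesssim\frac{2^{-j}}N,\qquad\mathbb E\frac{m_jn_j}{(1+n_C)^2}\lesssim8^{-j}.$$
As $\omega_j^2\le4^j$ and $\mathbf 1\{m_j\ge1\}\le\min\{1,m_j\}$, the second term is also $O(2^{-j}\min\{1,4^j/N\})$.

Now use $\min\{1,y\}\le y^{1/4}$ and $4\delta<1/2$. The sum (9) is at most a constant times
$$N^{-1/4}\sum_j2^{(4\delta-1/2)j}\lesssim N^{-1/4}.$$

Altogether, $R_N\lesssim N^{-\delta}\log N$. This completes the proof of parts 1 and 2. Lemma 1 gives the constant case of part 3.

### C.3 Nonconstant behaviors

Let $b:[0,1]\to[\tau,1-\tau]$ not be almost everywhere constant. Then $\int b\,\mathrm{wal}_l\ne0$ for some $l$. From here on, constants may depend on $b$, and all counts refer to the records logged with action 1.

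For large $N$, let $J$ be the largest index with $\chi_J=\mathrm{wal}_l$ and $N4^{-J}\ge\log N$. The indices with $\chi_j=\mathrm{wal}_l$ are spaced $2^l$ apart, so $N4^{-J}\asymp\log N$.

The count $m_J$ is binomial with mean of order $\log N$. Both $n_J$ and $d_J/\omega_J$ have means of absolute size $\asymp N2^{-J}\to\infty$, and variances $O(N2^{-J})$. Also, $\mathbb EF_{00}=O(N)$. By the inequalities of Chebyshev and Markov, with probability tending to one,
$$m_J\asymp\log N,\qquad|d_J|\asymp F_{JJ}\asymp N\gamma^{-J},\qquad H\le N\log N .$$
On this event,
$$\frac{\rho_J|d_J|}H\gtrsim\frac{4^J\gamma^J}{N\log N}\asymp\frac{(N/\log N)^{\delta/2}}{\log^2N}\longrightarrow\infty.\tag{10}$$

Fix a test context $x$ of type $C$ or $B_h$. For large $N$ we have $\langle e_J,\psi(x)\rangle=0$. For type $C$, we have $\langle z,\psi(x)\rangle=1$. For type $B_h$, the law of large numbers gives
$$\langle z,\psi(x)\rangle\ge1-\frac{|d_h|}{\omega_hn_h}\ \longrightarrow\ 1-\frac{|\int b\chi_h|}{\int b}\ \ge\ \tau$$
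in probability. The last inequality holds because $b$ has integral at least $\tau/2$ over each of the sets $\{\chi_h=1\}$ and $\{\chi_h=-1\}$. By (8) and (10), the $m_J$ labels of type $A_J$ share a weight $\alpha$ at $x$, and $|\alpha|\to\infty$ in probability.

Write $\hat Q_B(x,1)-\hat Q_B(x,2)=Y_0+Y$, where $Y_0$ comes from the noiseless labels and $Y$ from the noise. Each noiseless interpolant has norm at most $1/2$, so $|Y_0|\le\sqrt3$. Given the contexts and actions, $Y$ is symmetric.

Now condition also on all the noise except that of the $m_J$ labels above. Then $Y$ is a constant plus $\alpha$ times a $\mathrm{Bin}(m_J,\frac12)$ variable. Once $|\alpha|>4$, at most one of its values lies in $[-2,2]$, and that value has probability $O(m_J^{-1/2})$. Hence $\Pr(|Y|\le2)\to0$.

By the symmetry of $Y$, the policy $\pi_B$ chooses action 2 at $x$ with probability tending to $1/2$. Dominated convergence over $x$ shows that its regret tends to $\frac34\cdot\frac12=\frac38$. The regret of $\pi_F$ tends to zero by (1). ∎

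### C.4 A finite-dimensional version

For a given $N$, replace all types with $j>N$ by type $C$. This changes any of the $N+1$ sampled contexts with probability $O(N2^{-N})$. Then replace the $\xi_x$ by independent uniform unit vectors in $\mathbb R^d$.

As $d\to\infty$ with $N$ fixed, the Gram matrix converges in probability to the one with orthonormal $\xi_x$, which is invertible. So the predictions converge as well, simultaneously for all $2^N$ choices of logged actions. If $d=d(N)$ grows fast enough, all predictions change by $o(1)$ in probability.

On types $C$ and $B_j$, the predicted difference between the actions tends in probability either to $1$ or, in absolute value, to infinity. The limits in part 3 are therefore unchanged.

## D Behavior-stable model classes

### D.1 Proof of Theorem 3

Fix a test context $x_0$, and let $s_n$ be its squared distance to the span of the first $n$ terms of an independent sequence from $P$. By homogeneity, the law of the sequence $(s_n)$ does not depend on $x_0$. It is therefore the same when $x_0\sim P$. Rescale so that $k(x_0,x_0)=1$. Since the problem is benign and noisy, $\nu_n\to0$.

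**Step 1: doubling the sample changes little.** Apply (5) to $x_0,\dots,x_n$, deleting only $x_n$. This gives $s_n/s_{n-1}=1-M_{0n}^2$. Taking $x_0\sim P$, Lemma 2 and exchangeability give $\mathbb E[1-s_n/s_{n-1}]\le\nu_n/n$. Thus
$$\mathbb E[1-s_{2n}/s_n]\le\sum_{i=n+1}^{2n}\nu_i/i\longrightarrow0 .$$

**Step 2: concentration.** With $x_0$ fixed, compute $s_n'$ from $x_{n+1},\dots,x_{2n}$. It is an independent copy of $s_n$. Both $s_{2n}/s_n$ and $s_{2n}/s_n'$ tend to one in probability, so $s_n/s_n'$ does too.

Let $m_n>0$ be the smallest median of $s_n$. It is nonincreasing in $n$. By independence, for every $\eta>0$,
$$\Pr(s_n>(1+\eta)m_n)\le2\Pr(s_n>(1+\eta)s_n')\to0,$$
and the lower tail is handled in the same way. So $s_n/m_n\to1$ in probability. With Step 1, this gives $m_{2n}/m_n\to1$.

**Step 3: negative moments.** Split a sample of size $hn$ into $h$ batches. Then $s_{hn}$ is at most the minimum of $h$ independent copies of $s_n$. Consequently,
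$$\Pr(s_n<m_{hn})\le1-2^{-1/h}\le1/h,\qquad\Pr(s_{hn}>m_n)\le2^{-h}.\tag{11}$$
Fix $p$. For all large $n$, Step 2 gives $m_{2^jn}\ge2^{-j/(2p)}m_n$ for every $j\ge0$. The first bound in (11) then yields
$$\Pr\big((m_n/s_n)^p>2^{j/2}\big)\le2^{-j}.$$
Summing over $j$ gives $\mathbb E(m_n/s_n)^p\le6$.

**Step 4: the mean.** Let $n=2^l$. By Step 2, there is a constant $c$, independent of $l$, such that $m_{n/2^j}\le c2^jm_n$ for $0\le j\le l$, and $1\le c2^lm_n$.

If $s_n>m_n$, let $j\le l$ be the largest index with $s_n>m_{n/2^j}$. Then $s_n\le c2^{j+1}m_n$, where we use $s_n\le1$ if $j=l$. The second bound in (11) gives
$$\mathbb Es_n\le m_n\Big(1+c\sum_{j\ge0}2^{j+1}2^{-2^j}\Big)=O(m_n).$$
Monotonicity and $m_{2n}/m_n\to1$ extend this to all $n$.

Steps 3 and 4 show that $\limsup_N\kappa_p(N)<\infty$. For general $Q$, apply (3) with $p=2$, $\nu_N\le R_N/\sigma^2$ and $\Gamma_N\le\kappa_2\sqrt{R_N}$. For realizable $Q$, apply (3) with large $p$ and $\Gamma_N=O(1/N)$. ∎

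### D.2 Proof of Proposition 1

Let $\Omega$ be the event in the statement. It depends only on the contexts. Repeat Appendix B with $L=\kappa$, inserting $\mathbf 1_\Omega$ in both sides of (6) and in the expectations that follow. The complement of $\Omega$ adds at most $\delta$ to the clipped error.

On $\Omega$, every $D^{(i)}$ is at most $\kappa$, so the term $\ell$ disappears. By (7), $\mathbb E[\mathbf 1_\Omega\|g_a\|^2]\le n\kappa\sqrt{R_N}$, and this replaces $n\Gamma_N$. ∎

### D.3 Proof of Proposition 2

Work in an eigenbasis of $\Sigma$, and put $\Lambda=\sum_{i>m}\mu_i$.

**The mean.** Let $c\in\mathbb R^N$ be the shortest vector such that $\sum_ic_i\phi(x_i)$ agrees with $\phi(x)$ in the first $m$ coordinates. The mean of an inverse Wishart matrix gives $\mathbb E\|c\|^2=m/(N-m-1)\le1$. The remaining coordinates are centered and independent of $c$. Hence
$$\mathbb Es_N\le\Lambda\,(1+\mathbb E\|c\|^2)\le2\Lambda .$$

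**Negative moments.** Given the training contexts, $s_N$ is a Gaussian quadratic form. Its coefficients are the eigenvalues of $\Sigma$ compressed to a subspace of codimension $N$. By interlacing, $s_N$ stochastically dominates $X=\sum_{i>N}\mu_i\zeta_i^2$, where the $\zeta_i$ are independent standard normal variables.

The hypothesis gives $\mu_i\le\bar\mu:=\Lambda/(2\sqrt N)$ for $i>m$. With Cauchy–Schwarz it also gives $\sum_{m<i\le N}\mu_i\le\Lambda/2$, so $\sum_{i>N}\mu_i\ge\Lambda/2$. By concavity of the logarithm, for $u\ge0$,
$$\mathbb Ee^{-uX}=\prod_{i>N}(1+2u\mu_i)^{-1/2}\le(1+2u\bar\mu)^{-\sqrt N/2}.$$
The right side is the Laplace transform of $\bar\mu$ times a chi-square variable with $\sqrt N$ degrees of freedom. Integrating against $u^{p-1}/(p-1)!$ gives
$$\mathbb EX^{-p}\le\bar\mu^{-p}\prod_{j=1}^p(\sqrt N-2j)^{-1}\le(4/\Lambda)^p .$$
Therefore $\kappa_p(N)\le2\Lambda\cdot4/\Lambda=8$. ∎
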